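# The computational cost of near-Gaussianity in independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ observations from the $p$-dimensional ICA model $X=A\varepsilon$ with $A$ orthogonal. Each source is standard Gaussian, contaminated with probability $\beta$ by a standardized distribution whose density relative to the Gaussian is a polynomial of degree at most $K$. Suppose that $n\gg p^{K-1}(\log n)^K$ and that $p\beta^2$ and $np\beta^4$ tend to zero. We prove that the sample and a family of orthogonally decomposable tensors in Gaussian noise can then be simulated from each other in polynomial time, with vanishing error and asymptotically no loss of sample size.

This yields computational lower bounds for ICA by reduction. For fixed contaminants and inverse polynomial $\beta\le p^{-K/2}$, exhaustive search recovers the non-Gaussian components once $n\beta^2\gg p$. Now consider a source whose first nonzero higher cumulant has order $k$. Under the tensor PCA conjecture, its polynomial-time threshold is $n\beta^2=p^{k/2+o(1)}$, provided that $p^{1-o(1)}$ other sources have Gaussian moments up to order $k+1$. For identically distributed sources with $k\ge5$, the same conjecture places the exponent of the threshold between $k/2-1$ and $k/2$.

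## 1. Introduction

In independent component analysis (ICA), one observes independent copies of
$$X=A\varepsilon, \tag{1.1}$$
where the $p$ coordinates of $\varepsilon$ are independent, and one seeks the columns $a_1,\dots,a_p$ of $A$. The model underlies blind source separation [15] and the LiNGAM approach to causal discovery [24]. By Comon's theorem [7], the columns of an invertible $A$ are determined up to order and scale if no two sources are Gaussian.

Sokol, Maathuis and Falkeborg [25] asked how many observations are needed to make up for nearly Gaussian sources. They contaminated Gaussian sources with probability $\beta$, and found a transition at $\beta\asymp1/\sqrt n$ for fixed $p$. Two questions they left open are what happens as $p$ grows, and what practical algorithms can achieve. The following example suggests an answer.

**Example 1.1.** Let $A$ be orthogonal, and let every source have density $1+\beta(x^4-6x^2+3)/24$ relative to the standard Gaussian distribution, so that its excess kurtosis is $\beta$. For small $\beta$ and large $n$, the rescaled empirical fourth cumulant tensor resembles
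$$\beta\sqrt{n/24}\,\sum_{j=1}^pa_j^{\otimes4}+W, \tag{1.2}$$
where $W$ is symmetric Gaussian noise. With a single term in the sum, this is tensor principal component analysis (tensor PCA) [21]. Exhaustive search solves that problem when $n\beta^2\gg p$, while the known polynomial-time methods need $n\beta^2$ of order $p^2$.

This resemblance does not give a lower bound for ICA. An ICA algorithm sees the individual observations, and it may use them in ways that are unavailable from (1.2). To exclude this, one has to reverse the central limit theorem: starting from (1.2), and without knowing $A$, one has to produce $n$ independent observations from (1.1) in polynomial time. $\circ$

We carry out this reversal. Near the Gaussian distribution, it shows that ICA and noisy orthogonal tensor decomposition are the same computational problem.

The closest earlier lower bounds concern restricted classes of algorithms. For kurtoses bounded away from zero, Auddy and Yuan [1] show that order $p$ observations suffice, give an efficient method using order $p^2$, and give a lower bound for low-degree polynomials. For a single non-Gaussian direction there are lower bounds for statistical queries [8] and for FastICA [23]. Dudeja and Hsu [9] prove parallel lower bounds for that problem and for tensor PCA under memory constraints. Lattice problems do reduce to finding a non-Gaussian direction [6], but with rapidly oscillating sources, and this does not locate the threshold at a fixed cumulant order. To our knowledge, the present reduction is the first to locate such a threshold for a cumulant of order three or more.

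Statistical equivalence with a Gaussian experiment is classical [18, 22], but it need not be realized by efficient maps [19]. Efficient reductions are known between several entrywise noise models [19, 20]. They are also known, in certain regimes, between the spiked covariance and spiked Wigner models [2, 4], which is the analogue of our problem for tensors of order two.

## 2. Problem statement and main results

Let $\zeta$ be the standard Gaussian distribution, and let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal in $L^2(\zeta)$. Fix an integer $K$. Let $\mathcal C_K$ be the set of probability measures $\xi$ of the form
$$\frac{d\xi}{d\zeta}=1+\sum_{k=3}^Kc_kh_k .$$
These have mean zero and variance one. Their coefficients are bounded in terms of $K$, since all norms on a finite-dimensional space are equivalent.

The *order* of $\xi$ is the least $k$ with $c_k\ne0$, and is infinite if $\xi=\zeta$. It is the order of the first moment in which $\xi$ differs from $\zeta$. All orders occur: for small $c>0$, take the density $1+ch_k$ if $k$ is even and $1+c(h_k+h_{k+1})$ if $k$ is odd.

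Let source $j$ have distribution
$$P_j=(1-\beta)\zeta+\beta\xi_j,\qquad \xi_j\in\mathcal C_K,$$
and write $c_{jk}$ for the coefficients of $\xi_j$. In [25], all the $\xi_j$ are equal. Since $AA^t$ is identifiable even for Gaussian sources, we regard it as known and take $A$ orthogonal. Our lower bounds hold a fortiori if it is unknown. Write $\mu_A$ for the distribution of $A\varepsilon$.

We compare the ICA model $\{\mu_A^{\otimes n}\}$ with the *tensor model*, in which one observes
$$Y_k=\beta\sqrt n\,\sum_{j=1}^pc_{jk}\,a_j^{\otimes k}+W_k,\qquad 3\le k\le K, \tag{2.1}$$
with independent standard Gaussian symmetric tensors $W_k$. Section 3 shows, unconditionally, that for small $\beta$ and large $n$ the two models can be simulated from each other in polynomial time. Section 4 derives the thresholds described in the abstract. Only the lower bounds there depend on a conjecture.

Algorithms are randomized, use exact real arithmetic and can draw Gaussian variables, as is customary for such reductions [19]. They may also use polynomially many precomputed numbers depending on the dimension, such as the model parameters other than $A$.

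## 3. A polynomial-time equivalence of experiments

We first state a result for general perturbations of the Gaussian distribution. Let $S^k(\mathbb R^p)$ be the space of symmetric tensors of order $k$, with the entrywise Euclidean norm $|\cdot|$, and put
$$\mathcal E=\bigoplus_{k=2}^KS^k(\mathbb R^p).$$
There is a unique linear isometry $\theta\mapsto f_\theta$ from $\mathcal E$ into $L^2(\zeta^{\otimes p})$ which takes $a^{\otimes k}$ to $x\mapsto h_k(a^tx)$ for all unit vectors $a$; see [16].

Let $\mathcal G_N(\theta)$ be the Gaussian distribution on $\mathcal E$ with mean $\sqrt N\theta$ and identity covariance. For an algorithm $\mathsf S$, let $\mathsf SP$ be the distribution of its output when its input has distribution $P$. We write $d_{tv}$ for total variation distance and $\|\cdot\|_2$ for the norm of $L^2(\zeta^{\otimes p})$.

**Theorem 3.1.** *For each $K\ge2$ there is a constant $C$ with the following property. Let $n\ge3$, $p\ge1$ and $0<\eta\le1/2$ satisfy*
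$$n\ge C\eta^{-2}p^{K-1}(\log n)^K. \tag{3.1}$$
*Then there are algorithms $\mathsf S$ and $\mathsf T$, depending only on $(K,p,n,\eta)$ and running in time polynomial in $n$, such that the following holds. For every $\theta\in\mathcal E$, and every probability measure $\mu$ whose density $g$ relative to $\zeta^{\otimes p}$ satisfies $\|g-1\|_2\le\eta/C$, both*
$$d_{tv}\big(\mathsf S\,\mathcal G_{(1+\eta)n}(\theta),\ \mu^{\otimes n}\big)\quad\text{and}\quad d_{tv}\big(\mathsf T\mu^{\otimes n},\ \mathcal G_{(1-\eta)n}(\theta)\big) \tag{3.2}$$
*are at most*
$$C\sqrt n\,\Big(\big\|\sqrt g-1-\tfrac12f_\theta\big\|_2+|\theta|^2\Big)+\frac Cn .$$

This is a polynomial-time form of local asymptotic normality. The signal strength $n|\theta|^2$ may diverge, and no prior distribution on $\theta$ is involved. For fixed $\eta$, and apart from logarithms, (3.1) only asks that the sample contain as many real numbers as the tensor.

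To construct $\mathsf S$, we build each observation as the endpoint of a Gaussian random walk. The drift which steers the walk to $\mu$ is, to first order, linear in $\theta$. Given the present positions of all $n$ walks, their next steps therefore form a Gaussian linear model for $\theta$ with a known design. Such a model can be simulated exactly from a small independent portion of the tensor. The portions add up to the Fisher information of the sample, so asymptotically nothing is lost, and least squares inverts each step.

The drift is a linearization of that of Föllmer [11]. Related martingale embeddings were used for central limit theorems in [10].

For ICA the walks split into independent components, which improves the error bound. Put $c_{j2}=0$ and
$$\theta(A)=\Big(\beta\sum_{j=1}^pc_{jk}\,a_j^{\otimes k}\Big)_{2\le k\le K}.$$
Then $\mathcal G_n(\theta(A))$ is the model (2.1) together with a block of pure noise.

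**Theorem 3.2.** *For a sufficiently large $C$ depending only on $K$, assume (3.1) and $\beta\sqrt p\le\eta/C$. Then for all orthogonal $A$ and all $\xi_1,\dots,\xi_p\in\mathcal C_K$, both distances in (3.2), with $\mu=\mu_A$ and $\theta=\theta(A)$, are at most*
$$C\beta^2\sqrt{np}+C/n .$$

**Corollary 3.3.** *Let $K$ be fixed and $n\to\infty$, and suppose that $p^{K-1}(\log n)^K/n$, $p\beta^2$ and $np\beta^4$ tend to zero.*

1. *The ICA model and the tensor model can be simulated from each other in polynomial time, with total variation error $o(1)$ uniformly in $A$ and the $\xi_j$, at the cost of a factor $1+o(1)$ in $n$.*
2. *If also $\beta^2p^K(\log n)^K\to0$ and $np^2\beta^4\to0$, the same holds with no change in $n$.*

For any bounded loss, a polynomial-time procedure in one model is thus matched by a polynomial-time procedure in the other. In Example 1.1, under these conditions, whatever FastICA or any other efficient method achieves with the sample can be achieved efficiently with (1.2) alone.

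## 4. Computational limits of ICA models with near-Gaussian noise

We now let $p\to\infty$. Except in Theorem 4.5, we assume that
$$K\ge3\text{ is fixed},\qquad \beta\le p^{-K/2},\qquad n\text{ and }1/\beta\text{ are polynomially bounded in }p. \tag{4.1}$$

A *procedure* returns a list of at most $p$ unit vectors. It *recovers* a set of columns if, with probability tending to one uniformly in $A$, each of them is within $o(1)$ of a listed vector, up to sign. The column $a_j$ is *hidden* if, for Haar distributed $A$, every polynomial-time procedure satisfies
$$P\big(|v^ta_j|\ge c\text{ for some listed }v\big)\to0\qquad\text{for every fixed }c>0.$$

We begin with upper bounds. They are obtained by applying familiar tensor methods to the output of $\mathsf T$.

**Theorem 4.1.** *Assume (4.1), and fix $c,\alpha>0$ and $3\le k\le K$.*

1. *If $n\beta^2/p\to\infty$, exhaustive search recovers all columns $a_j$ with $\max_r|c_{jr}|\ge c$.*
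2. *If $n\beta^2\ge p^{k/2+\alpha}$, a polynomial-time procedure recovers all columns $a_j$ with $|c_{jk}|\ge c$.*

The lower bounds rest on the recovery form of a standard conjecture, read in the computational model of Section 2.

**Tensor PCA conjecture.** *Fix an integer $L\ge3$ and $\alpha,c>0$. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $W\in(\mathbb R^d)^{\otimes L}$ have independent standard Gaussian entries. If a unit vector $v$ is computed in polynomial time from $d^{L/4-\alpha}u^{\otimes L}+W$, then $P(|v^tu|\ge c)\to0$ as $d\to\infty$.*

Evidence for it includes sum-of-squares and low-degree lower bounds [13, 17], and reductions from hypergraph planted clique problems and noisy parities [3, 5].

**Theorem 4.2.** *Assume the tensor PCA conjecture and (4.1). Fix $3\le k\le K$ and $\alpha>0$. Suppose that $\xi_1$ has order at least $k$, and that at least $p^{1-o(1)}$ of the other $\xi_j$ have order at least $k+2$. If*
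$$n\beta^2\le p^{k/2-\alpha},$$
*then $a_1$ is hidden.*

The sources of higher order may be Gaussian, but they need not be. We therefore obtain the exact exponent in a fully identifiable model, in which all sources are equally contaminated and almost all have the same distribution.

**Corollary 4.3.** *Assume the tensor PCA conjecture and (4.1). Fix $\xi,\xi'\in\mathcal C_K$ of finite orders $k$ and $k+2$. Let $\lceil p/\log p\rceil$ sources be contaminated by $\xi'$ and the others by $\xi$. Exhaustive search recovers all columns if $n\beta^2/p\to\infty$. For fixed $\alpha>0$, the columns belonging to $\xi$ are recovered in polynomial time if $n\beta^2\ge p^{k/2+\alpha}$, and each of them is hidden if $n\beta^2\le p^{k/2-\alpha}$.*

Up to a factor $p^{o(1)}$, skewed sources in this model thus require $p^{3/2}/\beta^2$ observations in polynomial time. Sources of order four require $p^2/\beta^2$.

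Theorem 4.2 with $k-2$ in place of $k$ covers identically distributed sources, as considered in [25].

**Corollary 4.4.** *Assume the tensor PCA conjecture and (4.1). Let all $\xi_j$ equal a fixed $\xi\in\mathcal C_K$ of finite order $k\ge5$. Exhaustive search recovers all columns if $n\beta^2/p\to\infty$. For fixed $\alpha>0$, all columns are recovered in polynomial time if $n\beta^2\ge p^{k/2+\alpha}$, and each is hidden if $n\beta^2\le p^{k/2-1-\alpha}$.*

In particular, under the conjecture there is no exponent $b$ such that $p^b/\beta^2$ observations suffice in polynomial time for every fixed non-Gaussian contaminant.

Finally, the lower bound persists much further from the Gaussian distribution if we leave the contamination family. For independent standard Gaussian variables $Z$ and $Z'$, let $\nu_{k,\delta}$ be the distribution of
$$\big(Z+Z'+\delta h_{k-1}(Z)\big)/\sqrt2 .$$
For $k\ge3$ it has mean zero, variance $1+\delta^2/2$, and $k$-th cumulant $2^{-k/2}k\sqrt{(k-1)!}\,\delta+O(\delta^2)$.

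**Theorem 4.5.** *Fix $k\ge3$ and $\alpha>0$, and assume the tensor PCA conjecture for $L=k$. In (1.1), let at least $p^{1-o(1)}$ sources be standard Gaussian, and let the others, including the first, have distribution $\nu_{k,\delta}$. If $n$ is polynomially bounded in $p$ and*
$$0<\delta\le p^{1/2-k/4-\alpha},\qquad n\delta^2\le p^{k/2-\alpha},$$
*then $a_1$ is hidden.*

This allows skewness almost as large as $p^{-1/4}$, and excess kurtosis almost as large as $p^{-1/2}$.

## 5. Discussion

In fixed dimension, the transition found in [25] occurs when $n\beta^2$ is of order one. Theorem 3.2 shows that, within its range, the same quantity governs the problem in growing dimension, for efficient as well as for unrestricted procedures. For fixed contaminants, $n\beta^2\gg p$ suffices without computational constraints, whatever their order. Under the tensor PCA conjecture, the requirement for efficient procedures grows with the order.

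Three restrictions remain.

1. For identically distributed sources, our bounds differ by a factor $p$, and we establish no computational gap at orders three and four. Corollary 3.3 reduces this question to one about the tensor model with $p$ equal weights. It may need a new idea: above $n\beta^2=p^{k/2-1}$, the norm of $Y_k$ already reveals the presence of a signal, whereas hard instances of tensor PCA are believed to be computationally indistinguishable from noise.
2. The distance from the Gaussian distribution must be polynomially small. We do not obtain hardness for a source distribution that stays fixed as $p$ grows.
3. The contaminants are polynomial. Theorem 3.1 covers others only if their Hermite expansions can be truncated with negligible error.

Theorem 3.1 makes no use of independent sources. It may therefore also serve to transfer computational bounds to other models near the Gaussian distribution, such as weakly separated mixtures.

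## Appendix A: Proofs

We write $N(v,I)$ for a Gaussian distribution with identity covariance, and $\|\cdot\|$ for the operator norm. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities. It dominates $d_{tv}$, and its square is subadditive over products.

### A.1. Proofs for Section 3

Constants here depend only on $K$. We use two known inequalities.

* *Hypercontractivity* [16, Chapter 5]. For polynomials of degree at most $2K$ in any number of Gaussian variables, the $L^1$, $L^2$ and $L^4$ norms are equivalent, with constants depending only on $K$.
* *Matrix Bernstein inequality* [26]. Let $V_1,\dots,V_n$ be i.i.d. positive semidefinite $D\times D$ matrices with $\|V_1\|\le b$ and $\|EV_1\|\le2$. There is a universal $c>0$ such that, for $0<t\le1$,
$$P\Big(\Big\|\frac1n\sum_sV_s-EV_1\Big\|>t\Big)\le2De^{-cnt^2/b}.$$

The first lemma is the elementary half of the comparison of linear normal experiments [12].

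**Lemma A.1.** *Let $y\sim N(v,I)$, and let $M$ be a known linear map with $\|M\|\le1$. A draw from $N(Mv,I)$ can be computed from $y$ in polynomial time.*

*Proof.* Add to $My$ an independent centered Gaussian vector with covariance $I-MM^t$. $\square$

We call this *applying $M$*. Applying $y\mapsto r^{-1/2}(y,\dots,y)$ splits $y$ into $r$ independent copies with mean $v/\sqrt r$.

For $x\in\mathbb R^p$, define a linear map $U(x):\mathcal E\to\mathbb R^p$ by
$$U(x)\theta=\sum_{k=2}^Kk^{-1/2}\nabla f_{\theta_k}(x).$$
Since $h_k'=\sqrt k\,h_{k-1}$, we have, for unit vectors $a$,
$$U(x)a^{\otimes k}=h_{k-1}(a^tx)\,a. \tag{A.1}$$

**Lemma A.2.** *Assume (3.1) with $C$ sufficiently large. Let $x_1,\dots,x_n$ be i.i.d. with density $\tilde g$ relative to $\zeta^{\otimes p}$, where $\|\tilde g-1\|_2\le\eta/C$. With probability at least $1-n^{-3}$,*
$$\Big\|\frac1n\sum_{s=1}^nU(x_s)^tU(x_s)-I\Big\|\le\frac\eta2 .$$

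*Proof.* Let $G\sim\zeta^{\otimes p}$. For unit vectors $a$ and $b$, (A.1) gives
$$E\langle U(G)a^{\otimes k},U(G)b^{\otimes r}\rangle=1_{(k=r)}(a^tb)^k.$$
Tensor powers span $\mathcal E$, so
$$E\,U(G)^tU(G)=I. \tag{A.2}$$

Also by (A.1), $U(x)\theta_k$ is the contraction of $\theta_k$ with the Hermite tensor $((k-1)!)^{-1/2}E(x+\mathrm iG)^{\otimes(k-1)}$. This tensor has $p^{k-1}$ entries, each of size $O((1+|x|_\infty)^{k-1})$. On the set $F=\{|x|_\infty\le8\sqrt{\log n}\}$ we therefore have
$$\|U(x)\|^2\le C_0(p\log n)^{K-1}.$$
Since $p\le n$, we have $\zeta^{\otimes p}(F^c)\le n^{-30}$. The Cauchy–Schwarz inequality then gives $P(x_s\notin F)\le2n^{-15}$.

For $|\theta|=1$, the polynomial $\psi=|U(\cdot)\theta|^2$ is nonnegative with Gaussian mean one. Hence $\|\psi\|_2\le C_1$ by hypercontractivity, and
$$|E(\psi1_F)(x_1)-1|\le C_1\big(\|\tilde g-1\|_2+n^{-15}\big)\le\eta/4.$$
The matrices $V_s=U(x_s)^tU(x_s)1_F(x_s)$ thus satisfy $\|EV_1-I\|\le\eta/4$. Apply the matrix Bernstein inequality with $t=\eta/4$ and $D\le Kn^K$. By (3.1), its failure probability is at most $n^{-4}$. Adding the probability that some $x_s\notin F$ completes the proof. $\square$

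We next introduce the random walks. Put $m=n^2$ and $t_l=l/m$, and consider paths
$$B_0=0,\qquad B_{l+1}=B_l+m^{-1/2}Z_l,\qquad0\le l<m.$$
For $l\ge1$, put $x_l=B_l/\sqrt{t_l}$. Let $D_l:\mathcal E\to\mathcal E$ multiply the component of order $k$ by $(kt_l^{k-1}/m)^{1/2}$. Comparing Riemann sums with $\int_0^1kt^{k-1}dt=1$ gives
$$(1-K/m)I\preceq\Sigma:=\sum_{l=1}^{m-1}D_l^2\preceq I. \tag{A.3}$$

We use two families of distributions on paths.

* Under $\mathbb Q_\theta$, we have $Z_0\sim N(0,I)$. For $l\ge1$, the conditional distribution of $Z_l$ given $B_0,\dots,B_l$ is $N(b_l,I)$, where $b_l=U(x_l)D_l\theta$.
* The distribution $\mathbb P_g$ has density $g(B_m)$ relative to $\mathbb Q_0$. Its endpoint has distribution $\mu$. Given the endpoint, the path is a Gaussian bridge whose distribution does not depend on $g$.

**Lemma A.3.** *In every dimension,*
$$d_H(\mathbb P_g,\mathbb Q_\theta)\le\big\|\sqrt g-1-\tfrac12f_\theta\big\|_2+C\big(|\theta|^2+m^{-1}\big).$$

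*Proof.* All expectations are under $\mathbb Q_0$. Put
$$S=\sum_{l=1}^{m-1}\langle b_l,Z_l\rangle,\qquad V=\sum_{l=1}^{m-1}|b_l|^2.$$
The density of $\mathbb Q_\theta$ is $\Lambda=e^{S-V/2}$. By (A.2), $ES^2=EV=\langle\theta,\Sigma\theta\rangle$.

Gaussian integration by parts gives
$$E[f_\theta(B_m)Z_l\mid B_0,\dots,B_l]=m^{-1/2}E[\nabla f_\theta(B_m)\mid B_l]=b_l.$$
For $\theta=a^{\otimes k}$, the last equality is Mehler's formula
$$E[h_{k-1}(a^tB_m)\mid B_l]=t_l^{(k-1)/2}h_{k-1}(a^tx_l),$$
and it extends to all $\theta$ by linearity. Hence $E[f_\theta(B_m)S]=EV$, and (A.3) yields
$$E(f_\theta(B_m)-S)^2=|\theta|^2-\langle\theta,\Sigma\theta\rangle\le K|\theta|^2/m. \tag{A.4}$$

Now put $\Xi=|S|+\sqrt V$. Hypercontractivity, applied to the polynomials $S$ and $V$, gives $E\Xi^4\le C|\theta|^4$. Let
$$\Pi=1+S+\tfrac12(S^2-V)+\tfrac16(S^3-3SV).$$
The increments of $S$ are conditionally centered Gaussian, and their variances are the increments of $V$. The last three terms of $\Pi$ are therefore terminal values of centered martingales, so $E\Pi=1=E\Lambda$.

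On $\{\Xi\le1\}$, Taylor expansion gives
$$|\Lambda-\Pi|\le C\Xi^4,\qquad|\sqrt\Lambda-1-S/2|\le C\Xi^2.$$
On $\{\Xi>1\}$, both $|\Pi|$ and $(1+S/2)^2$ are at most $C\Xi^4$. Consequently,
$$E[\Lambda;\Xi>1]=E[\Pi;\Xi>1]-E[\Lambda-\Pi;\Xi\le1]\le CE\Xi^4.$$
Combining the two events, we obtain
$$E(\sqrt\Lambda-1-S/2)^2\le C|\theta|^4. \tag{A.5}$$
The lemma follows from (A.4), (A.5), the triangle inequality, and $|\theta|m^{-1/2}\le|\theta|^2+m^{-1}$. $\square$

*Proof of Theorem 3.1.* Put $\Delta=\sqrt n\,d_H(\mathbb P_g,\mathbb Q_\theta)$, so that $d_{tv}(\mathbb P_g^{\otimes n},\mathbb Q_\theta^{\otimes n})\le\Delta$. We show that both distances in (3.2) are at most
$$2\Delta+1/n. \tag{A.6}$$
The theorem then follows from Lemma A.3.

Given $n$ paths, stack their maps $U(x_l)$ into $\mathbf U_l:\mathcal E\to\mathbb R^{np}$, and stack their steps $Z_l$ into $\mathbf Z_l$. Under $\mathbb Q_\theta^{\otimes n}$, conditionally on the paths up to time $l$,
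$$\mathbf Z_l\sim N(\mathbf U_lD_l\theta,I). \tag{A.7}$$
Call time $l$ *good* if $\|n^{-1}\mathbf U_l^t\mathbf U_l-I\|\le\eta/2$. This is determined by the positions at time $l$.

Under $\mathbb P_g$, the density of $x_l$ relative to $\zeta^{\otimes p}$ is a conditional expectation of $g(B_m)$. Its $L^2$ distance from $1$ is therefore at most $\|g-1\|_2$. By Lemma A.2, all times $1,\dots,m-1$ are good with $\mathbb P_g^{\otimes n}$-probability at least $1-1/n$. Thus
$$\mathbb Q_\theta^{\otimes n}(\text{some time is not good})\le\Delta+1/n. \tag{A.8}$$

**The algorithm $\mathsf S$.** Let $n_+=(1+\eta)n$. Apply the map $(D_1,\dots,D_{m-1})$, which has norm at most one by (A.3), to the input. This gives independent variables
$$y_l\sim N(\sqrt{n_+}D_l\theta,I).$$
Draw $\mathbf Z_0\sim N(0,I)$. For $l=1,\dots,m-1$, compute $\mathbf U_l$ from the current positions. If time $l$ is not good, stop with an arbitrary output. Otherwise $\|\mathbf U_l\|^2\le n_+$, and we obtain $\mathbf Z_l$ by applying $\mathbf U_l/\sqrt{n_+}$ to $y_l$. At the end, return the $n$ endpoints.

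Since $y_l$ is independent of the paths built before it is used, each completed step has the conditional distribution (A.7). By (A.8), the paths are within $\Delta+1/n$ of $\mathbb Q_\theta^{\otimes n}$ in total variation. They are therefore within $2\Delta+1/n$ of $\mathbb P_g^{\otimes n}$, whose endpoints have distribution $\mu^{\otimes n}$.

**The algorithm $\mathsf T$.** Join the origin to each observation by an independent Gaussian bridge. The paths have distribution $\mathbb P_g^{\otimes n}$, which in the analysis we replace by $\mathbb Q_\theta^{\otimes n}$ at a cost $\Delta$.

Let $n_-=(1-\eta/2)n$. At a good time $l$, apply
$$\sqrt{n_-}\,(\mathbf U_l^t\mathbf U_l)^{-1}\mathbf U_l^t,$$
which has norm at most one, to $\mathbf Z_l$. By (A.7), the result $y_l$ has distribution $N(\sqrt{n_-}D_l\theta,I)$, conditionally on the paths up to time $l$ and on $y_1,\dots,y_{l-1}$. At any other time put $y_l=0$.

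If at those other times we instead drew $y_l$ from this same Gaussian distribution, the $y_l$ would be exactly independent with these distributions. By (A.8), that change affects the output with probability at most $\Delta+1/n$.

Finally, apply
$$(y_l)_l\mapsto\sqrt{(1-\eta)n/n_-}\;\Sigma^{-1}\sum_lD_ly_l.$$
As $K/m\le\eta/2$, the squared norm of this map is at most $(1-\eta)/(1-\eta/2)^2\le1$. It turns the independent Gaussian $y_l$ into a draw from $\mathcal G_{(1-\eta)n}(\theta)$. This proves (A.6).

Both algorithms perform $O(n^2)$ matrix operations in dimensions polynomial in $n$. $\square$

*Proof of Theorem 3.2.* The density of $\mu_A$ is $g(x)=\prod_jg_j(a_j^tx)$, where $g_j=1+\beta\sum_kc_{jk}h_k$. Hence $\|g-1\|_2^2\le e^{C_0p\beta^2}-1$, and (A.6) applies when $C$ is large enough.

By (A.1), the drift for $\theta=\theta(A)$ is
$$b_l=\beta\sum_ja_j\sum_kc_{jk}(kt_l^{k-1}/m)^{1/2}\,h_{k-1}(a_j^tx_l).$$
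The $a_j$ are orthonormal, so under $\mathbb Q_\theta$ the paths $(a_j^tB_l)_l$ are independent. The $j$-th of them follows the one-dimensional version of $\mathbb Q$ with parameter $(\beta c_{jk})_k$. Under $\mathbb P_g$ these paths are also independent, with distributions $\mathbb P_{g_j}$.

For $y\ge-1$ we have $|\sqrt{1+y}-1-y/2|\le y^2/2$. Lemma A.3 in dimension one therefore bounds the Hellinger distance in each coordinate by $C(\beta^2+n^{-2})$. Thus $\Delta\le C\sqrt{np}\,(\beta^2+n^{-2})$, and the result follows because $p\le n$. $\square$

*Proof of Corollary 3.3.* For (1), use Theorem 3.2 with
$$\eta=C\Big(\sqrt{p^{K-1}(\log n)^K/n}+\beta\sqrt p\Big)\to0.$$
For (2), note that
$$d_{tv}\big(\mathcal G_{(1\pm\eta)n}(\theta(A)),\mathcal G_n(\theta(A))\big)\le\eta\sqrt n\,|\theta(A)|\le C\eta\beta\sqrt{np},$$
which tends to zero under the additional assumptions. $\square$

### A.2. Proofs for Section 4

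Constants may now also depend on the fixed numbers $c$ and $\alpha$. An event holds *with overwhelming probability* if its failure probability decays faster than every power of the dimension. Polynomially many such bounds may be used simultaneously.

We pass freely between symmetric tensors and tensors with independent noise in all entries. In one direction we project, and in the other we add noise on the orthogonal complement of the symmetric tensors.

*Proof of Theorem 4.1.* We may take $\alpha\le1/4$. By discarding observations, we may assume that $n\beta^2\le2p^{3/2}$ in (1) and that $n\beta^2\asymp p^{k/2+\alpha}$ in (2). By (4.1), we then have $n\ge p^K$ and $np\beta^4\to0$. Theorem 3.2 with $\eta=1/2$ allows us to assume that we observe, for each $k$,
$$Y=\lambda T+W,\qquad T=\sum_jc_{jk}a_j^{\otimes k},\qquad\lambda^2=n\beta^2/2.$$

Call a matrix *diagonal* if it is diagonal in the basis $(a_j)$. It suffices to produce a finite family of matrices such that:

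* every member is, uniformly, within $o(1)$ of a diagonal matrix in operator norm;
* for every column $a_j$ to be recovered, one of these diagonal matrices has its $j$-th entry larger in absolute value than all the others, by at least a constant $c'>0$.

Given such a family, keep the members whose two largest singular values differ by at least $c'/2$, and take their leading singular vectors. By the perturbation inequalities of Weyl and Wedin, each such vector is within $o(1)$ of some $\pm a_i$, and every required column is represented. Greedily discard each vector whose inner product with an already retained vector exceeds $1/2$ in absolute value. At most $p$ vectors remain.

**Proof of (1).** The usual net argument shows that, with probability tending to one,
$$\sup_{|v_1|=\dots=|v_k|=1}|\langle W,v_1\otimes\dots\otimes v_k\rangle|\le C\sqrt p=o(\lambda).$$
Hence, uniformly over unit vectors $v$,
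$$\lambda^{-1}Y(v,\dots,v,\cdot,\cdot)=\sum_jc_{jk}(a_j^tv)^{k-2}a_ja_j^t+o(1)$$
in operator norm. Letting $k$ range over $3,\dots,K$ and $v$ over a $1/p$-net of the sphere gives the required family.

**Proof of (2).** We use a random contraction method in the spirit of [14]. Put $\rho=p^{-\alpha}$ and $q=\lceil1/\alpha\rceil$. Split $Y$ into $2q$ independent copies, which changes $\lambda$ by a constant factor.

Bold letters denote unfoldings into $p\times p^{k-1}$ matrices. For two copies $Y,Y'$ and a $p\times p$ matrix $\Gamma$ independent of them, put
$$\mathcal M(\Gamma)=\lambda^{-2}\,\mathbf Y(I\otimes\Gamma)\mathbf Y'^t,$$
where $\Gamma$ acts on the last tensor mode. Since $k\ge3$ and the $a_j$ are orthonormal,
$$\mathcal M(\Gamma)=\sum_jc_{jk}^2(a_j^t\Gamma a_j)a_ja_j^t+H,$$
where
$$H=\lambda^{-2}\mathbf Y(I\otimes\Gamma)\mathbf W'^t+\lambda^{-1}\mathbf W(I\otimes\Gamma)\mathbf T^t.$$

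We have $\|\mathbf T\|\le C$, and with overwhelming probability $\|\mathbf Y\|\le C(\lambda+p^{(k-1)/2})$. Up to transposition, each term of $H$ is thus of the form $J\mathbf G^t$, with $\mathbf G$ standard Gaussian and independent of $J$, and
$$\|J\|\le C\big(\lambda^{-1}+p^{(k-1)/2}\lambda^{-2}\big)\|\Gamma\|\le C\rho p^{-1/2}\|\Gamma\|.$$
Given $J$, such a term is distributed as $(JJ^t)^{1/2}$ times a standard Gaussian $p\times p$ matrix. With overwhelming probability, therefore,
$$\|H\|\le C\rho\|\Gamma\|,\qquad\max_j|a_j^tHa_j|\le C\rho\,\frac{\log p}{\sqrt p}\,\|\Gamma\|. \tag{A.9}$$

Let $\Gamma_0$ have independent standard Gaussian entries. The variables $\gamma_j=a_j^t\Gamma_0a_j$ are then independent standard Gaussian. For $s<q$, put $\Gamma_{s+1}=\mathcal M(\Gamma_s)$, using a new pair of copies at each step.

The following estimates hold with overwhelming probability. First, $\|\Gamma_s\|\le C\sqrt p$ for all $s\le q$. The second bound in (A.9) then gives
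$$a_j^t\Gamma_sa_j=c_{jk}^{2s}\gamma_j+O(\rho\log p).$$
The first bound now gives $\|\Gamma_{s+1}\|\le C\log p+C\rho\|\Gamma_s\|$. It follows that
$$\Big\|\Gamma_q-\sum_jc_{jk}^{2q}\gamma_ja_ja_j^t\Big\|\le C(\rho\log p+\rho^q\sqrt p)=o(1).$$

Suppose that $|c_{jk}|\ge c$. For a large constant $C_1$, consider the event
$$\gamma_j\ge C_1\sqrt{\log p},\qquad\max_{i\ne j}|\gamma_i|\le2\sqrt{\log p}.$$
On this event, the $j$-th diagonal entry exceeds the others in absolute value by at least one. Its probability is at least $p^{-C_2}$ for some integer $C_2$.

Repeat the construction with $p^{C_2+1}$ independent choices of $\Gamma_0$ and the same tensor copies. By a union bound, the resulting matrices $\Gamma_q$ form the required family with probability tending to one. $\square$

To prove Theorem 4.2, we turn one unknown sign vector into an entire unknown orthonormal basis. This requires some cancellation in the tensor formed from a random basis.

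**Lemma A.4.** *Let $R$ be a Haar orthogonal $d\times d$ matrix and let $r\le K$. Let $w_1,\dots,w_d$ be uniformly bounded deterministic numbers, at most $N\le d$ of which are nonzero. With overwhelming probability,*
$$\Big|\sum_{j=1}^dw_jR_{i_1j}\cdots R_{i_rj}\Big|\le C\sqrt N\,d^{-r/2}(\log d)^{r+1}$$
*for all tuples $(i_1,\dots,i_r)$ in which some index occurs an odd number of times.*

*Proof.* It suffices to treat one tuple. Let the index $i$ occur $b$ times, with $b$ odd, and put $\ell=\log d$. Condition on the other rows occurring in the tuple. With overwhelming probability, their entries are at most $\ell/\sqrt d$ in absolute value. The sum then equals $\sum_jw_j'R_{ij}^b$, where $w'$ has at most $N$ nonzero entries and $|w'|_\infty\le C(\ell/\sqrt d)^{r-b}$.

Row $i$ is distributed as $(G-e)/|G-e|$, where $G$ is standard Gaussian and $e$ is its projection on the span of the conditioned rows. With overwhelming probability,
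$$|G|_\infty\le\ell,\qquad|e|_\infty\le K\ell^2/\sqrt d,\qquad|G-e|\ge\sqrt d/2.$$

Since $b$ is odd, Hoeffding's inequality for the signs of the $G_j$ gives, with overwhelming probability,
$$\Big|\sum_jw_j'G_j^b\Big|\le\sqrt N\,|w'|_\infty\ell^{b+1}.$$
Replacing $G$ by $G-e$ changes this sum by at most $CN|w'|_\infty\ell^{b+1}/\sqrt d$. Use $N/\sqrt d\le\sqrt N$ and divide by $|G-e|^b$. $\square$

*Proof of Theorem 4.2.* We may take $\alpha\le1$. Relabel the sources so that $\xi_2,\dots,\xi_d$ have order at least $k+2$, where $d=p^{1-o(1)}$. A procedure can ignore observations, so we may take $n=\lfloor p^{k/2-\alpha}/\beta^2\rfloor$. Then, for large $p$,
$$n\ge p^K,\qquad n\beta^2\le d^{k/2-\alpha/2},\qquad nd\beta^4\le p^{k/2+1-K}=o(1). \tag{A.10}$$

Suppose that, along a subsequence, a polynomial-time procedure lists a vector $v$ with $|v^ta_1|\ge c$ with probability at least $\pi>0$. Choose $L\in\{K,K+1\}$ of the same parity as $k$. We use the procedure to solve tensor PCA of order $L$ in dimension $d$, with signal $\lambda u^{\otimes L}$ and $\lambda=d^{L/4-\alpha/8}$. We work on the event $u_1>0$, which has probability $1/2$.

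**Step 1: tensors of several orders.** Split the input into $K$ independent copies, and reserve one of them, $Y^*$. The maps
$$y\mapsto d^{-1/2}\sum_iy_{ii\cdots}\qquad\text{and}\qquad y\mapsto y_{1\cdots}$$
have norm one. They take $u^{\otimes r}$ to $d^{-1/2}u^{\otimes(r-2)}$ and $d^{-1/2}u^{\otimes(r-1)}$, respectively.

For each $k\le r\le K$, we reach order $r$ by applying $\lceil(L-r)/2\rceil$ such maps to a separate copy. This gives independent tensors $Y^{(r)}\sim N(\lambda_ru^{\otimes r},I)$ with
$$\lambda_r^2\ge K^{-1}N_r\,d^{k/2-\alpha/4},\qquad N_r=\begin{cases}1,&r\le k+1,\\ d,&r\ge k+2.\end{cases} \tag{A.11}$$
By the assumptions on the orders, at most $N_r$ of $c_{1r},\dots,c_{dr}$ are nonzero.

**Step 2: an unknown basis.** Draw a Haar orthogonal $d\times d$ matrix $R$, and let
$$Q=\operatorname{diag}(\sqrt d\,u)\,R.$$
The matrix $Q$ is orthogonal and is not known to the reduction. Form $\theta(Q)$ with the contaminants $\xi_1,\dots,\xi_d$. Its entry at $\mathbf i=(i_1,\dots,i_r)$ is $\beta\sigma_{\mathbf i}\tau_{\mathbf i}$, where
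$$\sigma_{\mathbf i}=d^{r/2}u_{i_1}\cdots u_{i_r}\in\{\pm1\},\qquad\tau_{\mathbf i}=\sum_{j=1}^dc_{jr}R_{i_1j}\cdots R_{i_rj}.$$

The numbers $\tau_{\mathbf i}$ are known. If $r<k$, then $\tau_{\mathbf i}=0$. If every index occurs an even number of times, then $\sigma_{\mathbf i}=1$. In both cases we can draw directly from
$$N\big(\sqrt{3n/2}\,\beta\sigma_{\mathbf i}\tau_{\mathbf i},\,1\big).$$

For any other tuple, we obtain this distribution by applying to $Y^{(r)}_{\mathbf i}$ the scalar
$$\sqrt{3n/2}\;\beta\tau_{\mathbf i}\,d^{r/2}/\lambda_r.$$
By Lemma A.4, (A.10) and (A.11), with overwhelming probability the squares of all these scalars are at most $Cd^{-\alpha/4}(\log d)^{2K+2}\le1$. We stop if this fails. After symmetrization, we have a draw from $\mathcal G_{3n/2}(\theta(Q))$.

**Step 3: the sample.** Run $\mathsf S$ in dimension $d$ with $\eta=1/2$. By Theorem 3.2 and (A.10), its output is within $o(1)$ of $\mu_Q^{\otimes n}$ in total variation.

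Append to each observation independent coordinates with distributions $P_{d+1},\dots,P_p$. These can be drawn in polynomial time, with negligible error, by rejection sampling from a centered Gaussian distribution of variance two. Multiply all observations by one independent Haar orthogonal $p\times p$ matrix $O$.

The mixing matrix is now $A=O(Q\oplus I)$, which is Haar distributed conditionally on $(u,R)$. The ICA procedure therefore lists a vector $v$ with $|v^ta_1|\ge c$ with overall probability at least $\pi/2-o(1)$.

**Step 4: recovering the spike.** For each listed $v$, let $w$ consist of the first $d$ coordinates of $O^tv$. Then $|w|\le1$ and
$$v^ta_1=\sum_i\sqrt d\,R_{i1}w_iu_i.$$
Put $b=4/c$, and define $z\in\mathbb R^d$ by
$$z_i=\sqrt d\,R_{i1}w_i\,1_{(\sqrt d|R_{i1}|\le b)}.$$
Then $|z|\le b$. Since $d\sum_iR_{i1}^4\to3$ in probability, the Cauchy–Schwarz inequality gives, with probability tending to one,
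$$|z^tu-v^ta_1|\le\Big(\sum_iR_{i1}^2\,1_{(\sqrt d|R_{i1}|>b)}\Big)^{1/2}\le\frac2b=\frac c2.$$

Normalize the nonzero vectors $z$. With probability at least $\pi/2-o(1)$, one of these at most $p$ candidates satisfies $|z^tu|\ge c^2/8$.

Return the candidate maximizing $|\langle Y^*,z^{\otimes L}\rangle|$. The noise in $Y^*$ is independent of the candidates, so with overwhelming probability it contributes at most $\log p=o(\lambda)$ to each of these values. With probability at least $\pi/2-o(1)$, the returned vector thus satisfies
$$|z^tu|^L\ge(c^2/8)^L-o(1).$$
All steps take time polynomial in $d$, which contradicts the conjecture. $\square$

*Proof of Corollaries 4.3 and 4.4.* The upper bounds follow from Theorem 4.1. For the lower bounds, relabel the column in question as $a_1$. Apply Theorem 4.2 with $k$ for Corollary 4.3, and with $k-2\ge3$ for Corollary 4.4. $\square$

*Proof of Theorem 4.5.* We may take $\alpha\le1$. Let $d-1$ be the number of Gaussian sources, and label them $2,\dots,d$. Increase $n$ to $\lceil p^{k-1+\alpha}\rceil$ if it is smaller. By the bound on $\delta$, we still have
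$$n\delta^2\le2p^{k/2-\alpha}\le d^{k/2-\alpha/2}$$
for large $p$.

Take an instance of tensor PCA of order $k$ in dimension $d$, with $\lambda=d^{k/4-\alpha/8}$. Split it into two copies, reserve one, and symmetrize the other.

Draw independent $x_1,\dots,x_n\sim\zeta^{\otimes d}$. Let $\mathbf U$ be the stack of the maps $U(x_s)$ restricted to $S^k(\mathbb R^d)$. By Lemma A.2 with $K=k$ and $\eta=1/2$, we have $\|\mathbf U\|^2\le2n$ with probability tending to one. On this event, $\sqrt2\,\delta\mathbf U/\lambda$ has norm at most one. By (A.1), applying it to the symmetrized copy gives conditionally independent vectors
$$x_s'\sim N\big(\delta h_{k-1}(u^tx_s)u,\ I\big),\qquad1\le s\le n.$$

Up to $o(1)$ in total variation, the vectors $(x_s+x_s')/\sqrt2$ are thus i.i.d. Their component along $u$ has distribution $\nu_{k,\delta}$, and their projection on $u^\perp$ is an independent standard Gaussian vector. They form an ICA sample whose orthogonal mixing matrix has first column $u$.

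Append the remaining sources and rotate by $O$, as in Step 3 above. A listed vector $v$ with $|v^ta_1|\ge c$ gives $|w^tu|\ge c$, where $w$ consists of the first $d$ coordinates of $O^tv$. Normalize these candidates, and select among them with the reserved copy as in Step 4. If $a_1$ were not hidden, this would contradict the conjecture. $\square$
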